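# A Polynomial-Time Approximation Scheme for Optimally Partitioned Relaxations of ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming relaxation of a ReLU network can be tightened by partitioning the input uncertainty set, but choosing the best partition is NP-hard even within a very restricted family. We show that the bound given by the best partition can nevertheless be matched, to any fixed accuracy, in polynomial time. For a one-layer network with $n$ neurons, our algorithm solves $(np)^{O(\delta^{-4})}$ linear programs and always returns a valid bound. With high probability, this bound exceeds that of every $p$-part partition by at most a $\delta$ fraction of the partition's own weighted preactivation width. The input dimension is unrestricted, and the competing parts may be nonconvex or overlapping. We extend the scheme to every fixed depth, with accuracy measured by a path norm. For one layer, we also construct in quasi-polynomial time an explicit partition that nearly attains the least worst-case relaxation error of any $p$-part partition. Finally, we show that splitting neurons at zero can be exponentially worse, and that polynomial dependence on $1/\delta$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

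## I. Introduction

Before a neural network is placed in a safety-critical system, one would like a proof that no admissible perturbation of its input produces an unsafe output. Exact certification is intractable for ReLU networks [1]. A standard remedy is to replace the graph of each ReLU by its convex hull over an interval of preactivations, which gives a linear program (LP) [2], [3]. This relaxation is often too loose to issue a certificate [4], so verifiers divide the input set into parts and relax each part separately.

The strength of this method depends on the partition. A certificate with few parts may exist even though a given branching rule needs exponentially many. This paper asks whether the mere existence of a small partition, of any shape, is enough to make certification tractable.

### A. Choosing the Partition

Anderson, Ma, Li, and Sojoudi [5] posed the problem of partitioning optimally. For one-layer networks, they bounded the worst-case relaxation error and found the two-part partition that minimizes this bound among those that split one neuron at zero. They later proved that choosing several such neurons so as to minimize the actual relaxation error is NP-hard [6]. Practical verifiers choose splits by scores or by shallow lookahead [7], [8], [9], without a guarantee relative to the best partition. Mao, Zhang, and Vechev [10] compare the numbers of parts needed by different relaxations.

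In learning theory and proof complexity, small decision trees and tree-like refutations can be found in quasi-polynomial time [11], [12]. These methods compete only with trees built from a fixed list of variable splits. Even for such trees, finding small branch-and-bound proofs is hard [13], and trees of polynomial size can outperform Sherali–Adams relaxations of exponential size [14]. We know of no earlier efficient method that competes with arbitrary partitions in unrestricted dimension.

Our algorithms use several known ideas. Enumerating assignments on a small random sample comes from approximation schemes for dense problems [15]. Convexifying groups of variables is the basis of lift-and-project [16] and of multi-neuron relaxations [17]. Section V-D uses shaving [18], and its analysis adapts the rank recursion of [11] and the wide-clause argument of [19], [20]. The main new ingredient is Proposition 1, which limits the depth of the search to $O(1/\delta)$ regardless of the number of parts. This is what makes the running time polynomial.

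### B. Contributions

We obtain the following results:

1. For one-layer networks, a polynomial-time algorithm matches the bound of every $p$-part partition up to any fixed fraction of that partition's width (Theorem 1).
2. At every fixed depth, a polynomial-time algorithm competes with certificates that may choose a new $p$-part partition at each layer (Theorem 2).
3. For one-layer networks, cuts normal to the rows of the weight matrix, with freely chosen offsets, approximate every partition with quasi-polynomial overhead. Such cuts can be found deterministically (Theorem 3).
4. The offsets cannot be fixed at zero, and the exponent in Theorem 1 must grow almost linearly in $1/\delta$ under a standard hypothesis (Propositions 4 and 5).

These results concern computational complexity. The exponents are large, and we make no claim of practical speed.

### C. Organization

Section II fixes notation, and Section III states the problem. Section IV proves a combinatorial property shared by all small partitions. Section V develops the algorithms. Section VI gives examples that limit possible improvements, and Section VII concludes.

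## II. Notations

Inequalities, absolute values, minima, and $\operatorname{ReLU}(\cdot)=\max\{0,\cdot\}$ act entrywise. A box is a set $B=[l^B,u^B]=\{y:l^B\le y\le u^B\}$, and $B_i=[l^B_i,u^B_i]$ is its $i$th side. The bounding box of a set is the smallest box containing it. Polyhedra are given by rational linear systems, possibly with auxiliary variables. Throughout, $p\ge2$ and $\delta\in(0,1]$.

## III. Problem Statement

### A. Network Description

A $K$-layer network with rational parameters computes $f(x)=x^{[K]}$ through
$$x^{[0]}=x,\qquad y^{[k]}=W^{[k-1]}x^{[k-1]}+b^{[k-1]},\qquad x^{[k]}=\operatorname{ReLU}(y^{[k]}).$$
Given a nonempty polytope $\mathcal X$ and a rational vector $c$, certification asks for an upper bound on
$$f^*=\max_{x\in\mathcal X}c^\top f(x).$$

We take $K=1$ except where stated otherwise, so that $c^\top f$ has one hidden layer and a linear output. We write $n$ for the number of neurons, $\mathcal Y=W\mathcal X+b$ for the set of preactivations, and $[l,u]$ for the bounding box of $\mathcal Y$.

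### B. Relaxed ReLU Constraints

For a box $B$ with $l_i^B<0<u_i^B$, define the *chord* and the *height* in coordinate $i$ by
$$\phi_i^B(\xi)=\frac{u_i^B(\xi-l_i^B)}{u_i^B-l_i^B},\qquad h_i(B)=-\frac{u_i^Bl_i^B}{u_i^B-l_i^B}.$$
Otherwise, set $h_i(B)=0$, and let $\phi_i^B(\xi)$ be $0$ if $u_i^B\le0$ and $\xi$ if $u_i^B>0$. The relaxed constraint set is
$$\mathcal N(B)=\{(y,z):y\in B,\ \operatorname{ReLU}(y)\le z\le\phi^B(y)\}.$$

**Lemma 1 (Chord bounds).**

(a) *The slope of $\phi_i^B$ lies in $[0,1]$, and for all real $\xi$,*
$$-\operatorname{dist}(\xi,B_i)\le\phi_i^B(\xi)-\operatorname{ReLU}(\xi)\le h_i(B).$$

(b) *If $B_i\subseteq B_i'$, then $\phi_i^B\le\phi_i^{B'}$ on $B_i$ and $h_i(B)\le h_i(B')$. If, in addition, corresponding endpoints differ by at most $\epsilon$, then $\phi_i^{B'}\le\phi_i^B+\epsilon$ on $B_i'$ and $h_i(B')\le h_i(B)+\epsilon$.*

*Proof.* The function $\phi_i^B-\operatorname{ReLU}$ is concave and $1$-Lipschitz, and it vanishes at the endpoints of $B_i$. Its maximum is $h_i(B)$ and is attained in $B_i$. This gives (a). For (b), use (a) to compare the two affine functions at the endpoints of $B_i$ and of $B_i'$, respectively. Subtracting ReLU and maximizing gives the bounds on the heights. ∎

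### C. Partitioned Certification

**Definition 1 (Partition).** A *$p$-part partition* $\mathcal P$ is a family of at most $p$ nonempty sets $\mathcal X^{(j)}$ whose union is $\mathcal X$. We require neither disjointness nor convexity. With $B^j$ the bounding box of $W\mathcal X^{(j)}+b$, the bound given by $\mathcal P$ is
$$\hat f^*(\mathcal P)=\max_j\ \sup\{c^\top z:x\in\mathcal X^{(j)},\ (Wx+b,z)\in\mathcal N(B^j)\}.$$

The definition includes the leaves of any branch-and-bound tree, whether it splits inputs, neurons, or general hyperplanes. We write $\hat f^*(\mathcal X)$ for the unpartitioned bound.

Only the neurons in $\mathcal I=\{i:c_i>0,\ l_i<0<u_i\}$ cause relaxation error. Indeed, for $y\in B\subseteq[l,u]$, the largest value of $c^\top z$ subject to $(y,z)\in\mathcal N(B)$ is
$$V_B(y)=c^\top\operatorname{ReLU}(y)+\sum_{i\in\mathcal I}c_i\big(\phi_i^B(y_i)-\operatorname{ReLU}(y_i)\big).\tag{1}$$

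**Definition 2 (Width and worst-case error).** For $B\subseteq[l,u]$, let
$$D(B)=\sum_{i\in\mathcal I}c_i(u_i^B-l_i^B),\qquad G(B)=\sum_{i\in\mathcal I}c_ih_i(B).$$
Set $D(\mathcal P)=\max_jD(B^j)$, $G(\mathcal P)=\max_jG(B^j)$, and $D_0=D([l,u])$.

The quantity $G$ is the worst-case relaxation bound of [5, Theorem 1]. By (1) and the inequality $h_i(B)\le(u_i^B-l_i^B)/4$,
$$0\le\hat f^*(\mathcal P)-f^*\le G(\mathcal P)\le D(\mathcal P)/4\le D_0/4.\tag{2}$$
Our goal is to compute a valid bound close to $\hat f^*(\mathcal P)$ while knowing nothing about $\mathcal P$ except $p$.

## IV. Properties of Arbitrary Partitions

In this section, we encode the bounding boxes of a partition as partial Boolean assignments. We then show that a search which samples the Boolean variables can be surprised by these assignments only a bounded number of times.

### A. Thresholds and Signatures

Fix a box $[l,u]\subseteq\mathbb R^n$ with side lengths $r=u-l$, a scale vector $a\ge0$, and an integer $L\ge20$. Set
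$$s=\lceil\log_2(160\,np^{L+1})\rceil,\qquad\Lambda=L^2ns.$$
The set of *thresholds* is
$$\Omega=\{(i,\theta):\theta\in\mathbb Z,\ a_il_i<\theta\le a_iu_i\},$$
so that $|\Omega|\le a^\top r+n$. Boxes $B^1,\dots,B^p\subseteq[l,u]$, possibly with repetitions, are *admissible* if $a^\top(u^{B^j}-l^{B^j})\le\Lambda$ for all $j$.

**Definition 3 (Signatures and patterns).** The *signature* of $B^j$ is the map $\beta_j:\Omega\to\{0,1,*\}$ given by
$$\beta_j(i,\theta)=\begin{cases}1&\text{if }\theta<a_il_i^{B^j},\\0&\text{if }\theta>a_iu_i^{B^j},\\ *&\text{otherwise.}\end{cases}$$
A *pattern* on $T\subseteq\Omega$ is a vector $\sigma\in\{0,1\}^T$. Its *cell* $C(\sigma)$ is the set of $y$ satisfying $a_iy_i\ge\theta$ whenever $\sigma(i,\theta)=1$, and $a_iy_i\le\theta$ whenever $\sigma(i,\theta)=0$. The pattern *conflicts* with $\beta_j$ at $\omega\in T$ if $\beta_j(\omega)=1-\sigma(\omega)$. The number of conflicts is denoted by $\operatorname{conf}(\sigma,\beta_j)$.

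If $C(\sigma)$ meets $B^j$, then $\operatorname{conf}(\sigma,\beta_j)=0$.

### B. Random Blocks

Assign each threshold independently and uniformly to one of $4n$ *blocks*. We need every block to be a representative sample of $\Omega$ and of the following sets, for all choices of the indices:
$$\begin{aligned}
F_j&=\{\omega:\beta_j(\omega)=*\},\\
E_{jj'}&=\{\omega:\{\beta_j(\omega),\beta_{j'}(\omega)\}=\{0,1\}\},\\
A_{j;j_1,\dots,j_L}&=\{\omega:\beta_j(\omega)\notin\{*,\beta_{j_1}(\omega),\dots,\beta_{j_L}(\omega)\}\},\\
M_j&=\{(i,\theta)\in\Omega:0<\operatorname{dist}(\theta,a_iB_i^j)\le a_ir_i/L^2\}.
\end{aligned}$$
Admissibility gives $|F_j|\le\Lambda+n$. The sets $M_j$ are needed only for multi-layer networks. The blocks are *balanced* if
$$\frac{|A|}{8n}-s\le|A\cap T|\le\frac{|A|}{2n}+s\tag{3}$$
for every block $T$ and every set $A$ in this list, including $A=\Omega$.

**Lemma 2 (Balanced blocks).** *For fixed boxes, the blocks are balanced with probability at least $3/4$.*

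*Proof.* The variable $Z=|A\cap T|$ is binomial with mean $\mu=|A|/(4n)$. Hence $\mathbb Ee^Z\le e^{(e-1)\mu}\le e^{2\mu}$ and $\mathbb Ee^{-Z}\le e^{-(1-1/e)\mu}\le e^{-\mu/2}$. By Markov's inequality, each side of (3) fails with probability at most $e^{-s}$. There are at most $5p^{L+1}$ sets and $4n$ blocks, so the total failure probability is at most $40np^{L+1}e^{-s}\le1/4$. ∎

**Proposition 1 (No long chains).** *Suppose that the boxes are admissible and the blocks are balanced. Then there are no indices $j_0,\dots,j_L$ and patterns $\sigma_1,\dots,\sigma_L$, on blocks $T_1,\dots,T_L$, such that*
$$\operatorname{conf}(\sigma_t,\beta_{j_{t-1}})>8Ls\quad\text{and}\quad\operatorname{conf}(\sigma_t,\beta_{j_{t'}})\le4s\qquad\text{for all }1\le t\le t'\le L.\tag{4}$$

*Proof.* Assume that such a chain exists. For $1\le t\le L$, let
$$A_t=\{\omega:\beta_{j_{t-1}}(\omega)\notin\{*,\beta_{j_t}(\omega),\dots,\beta_{j_L}(\omega)\}\}.$$
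This is one of the listed sets, since indices may be repeated. If $\sigma_t$ conflicts at $\omega$ with $\beta_{j_{t-1}}$ but with none of $\beta_{j_t},\dots,\beta_{j_L}$, then $\omega\in A_t$. Therefore $|A_t\cap T_t|>8Ls-4Ls$, and (3) gives
$$|A_t|>(8L-2)ns.$$

Now let $t\ge2$ and $E=E_{j_{t-1}j_L}$. At each threshold of $E\cap T_1$, the pattern $\sigma_1$ conflicts with $\beta_{j_{t-1}}$ or with $\beta_{j_L}$. Thus $|E\cap T_1|\le8s$, and (3) gives $|E|\le72ns$. Since $A_t\setminus E\subseteq F_{j_L}$,
$$|A_t\cap F_{j_L}|>(8L-74)ns\ge4Lns.$$

A threshold $\omega$ belongs to at most two of the sets $A_t$. Indeed, $\omega\in A_t$ forces position $t-1$ to be the last occurrence of $0$, or the last occurrence of $1$, in the sequence $\beta_{j_0}(\omega),\dots,\beta_{j_L}(\omega)$. Summing over $t=2,\dots,L$ yields
$$4L(L-1)ns<2|F_{j_L}|\le2L^2ns+2n,$$
which is false for $L\ge20$. ∎

Each step of a chain rules out only one of the $p$ boxes, so a direct count would allow chains of length about $p$. Sampling shows that each step also uses up a fixed share of the width of the last box. The number of boxes therefore affects only the sample size, and it does so logarithmically.

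## V. Matching the Optimal Partition

We first describe a procedure for proving that a polyhedron contains no activation vector of a layer. We then apply it to one layer and to several layers, and finally construct an explicit partition.

### A. Block Refutation Procedure

Let $\mathcal Y\subseteq[l,u]$ be the set of true preactivations of a layer, and let $S$ be a polyhedron. The procedure tries to prove that $\operatorname{ReLU}(\mathcal Y)\cap S=\emptyset$. It never uses the boxes $B^j$. Besides the blocks, it needs two ingredients:

- For each block $T$, a *complete list* $\Sigma_T$ of patterns. Completeness means that $(\mathbf 1[a_iy_i\ge\theta])_{(i,\theta)\in T}\in\Sigma_T$ for every $y\in\mathcal Y$.
- A *sound test*, which receives a polyhedron $R$ and may report "empty," but does so only if $R\cap\mathcal Y=\emptyset$.

A *node* is a sequence $\nu=(\sigma_1,\dots,\sigma_d)$ of listed patterns on arbitrary blocks, where $0\le d\le L$. The root is the empty sequence. Nodes are processed in order of decreasing depth $d$. If $d<L$, let $\Sigma_T^\nu$ consist of the $\sigma\in\Sigma_T$ for which the child $(\nu,\sigma)$ has not been refuted. If $d=L$, let $\Sigma_T^\nu=\Sigma_T$.

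For each neuron, introduce a probability distribution $\lambda_i$ on the integers $\lfloor a_il_i\rfloor,\dots,\lfloor a_iu_i\rfloor$, and let $\kappa_i\sim\lambda_i$. The *system of node $\nu$* is
$$(y,z)\in\mathcal N([l,u]),\qquad z\in S,\qquad y\in C(\sigma_1)\cap\dots\cap C(\sigma_d),\tag{5a}$$
$$\mathbb E\kappa_i\le a_iy_i,\qquad a_iz_i\le1+\mathbb E\operatorname{ReLU}(\kappa_i)\qquad\text{for all }i,\tag{5b}$$
$$\big(\Pr[\kappa_i\ge\theta]\big)_{(i,\theta)\in T}\in\operatorname{conv}\Sigma_T^\nu\qquad\text{for all blocks }T.\tag{5c}$$
This system is linear in $y$, $z$, $\lambda$, and the convex weights in (5c). Let $R_\nu$ be the projection of its feasible set onto $y$. The node is *refuted* if the test reports "empty" on $R_\nu$.

**Proposition 2 (Validity).** *If the root is refuted, then $\operatorname{ReLU}(\mathcal Y)\cap S=\emptyset$.*

*Proof.* Suppose that $y\in\mathcal Y$ and $z=\operatorname{ReLU}(y)\in S$. We show by downward induction that no node whose cells all contain $y$ is refuted. Take $\kappa_i=\lfloor a_iy_i\rfloor$ with probability one. Then (5a) and (5b) hold. The vector in (5c) is a listed pattern whose cell contains $y$. It lies in $\Sigma_T^\nu$ by definition if $d=L$, and by induction if $d<L$. Hence $y\in R_\nu$, and the test cannot report "empty." In particular, the root is not refuted. ∎

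A *witness* for $\nu=(\sigma_1,\dots,\sigma_d)$ is a solution $(y,z,\lambda)$ of its system together with an index $j$ such that $\operatorname{conf}(\sigma_t,\beta_j)\le4s$ for all $t\le d$.

**Proposition 3 (Tightness).** *Suppose that the boxes are admissible, the blocks are balanced, and the root is not refuted. If a witness is chosen for every unrefuted node, then one of the chosen witnesses satisfies*
$$\sum_{i=1}^na_i\operatorname{ReLU}\big(z_i-\phi_i^{B^j}(y_i)\big)\le\frac{33\Lambda}{L}.\tag{6}$$

*Proof.* Consider a node $\nu$ and its witness. For an integer $\kappa$ in the range of $\kappa_i$, let $\chi_i(\kappa)$ count the thresholds $(i,\theta)$ with $\beta_j(i,\theta)=1-\mathbf 1[\kappa\ge\theta]$. These are the integers $\theta$ with $a_iu_i^{B^j}<\theta\le\kappa$ or $\kappa<\theta<a_il_i^{B^j}$. Hence
$$\operatorname{dist}(\kappa,a_iB_i^j)\le1+\chi_i(\kappa).$$
If $a_i>0$, the function $\psi_i(\xi)=a_i\phi_i^{B^j}(\xi/a_i)$ is affine and nondecreasing. By (5b) and Lemma 1(a),
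$$a_i\big(z_i-\phi_i^{B^j}(y_i)\big)\le1+\mathbb E\big[\operatorname{ReLU}(\kappa_i)-\psi_i(\kappa_i)\big]\le2+\mathbb E\chi_i(\kappa_i).$$

Group the thresholds counted in $\sum_i\mathbb E\chi_i(\kappa_i)$ by block. The contribution of block $T$ is an affine function of the vector in (5c), and its value at a pattern $\sigma$ is $\operatorname{conf}(\sigma,\beta_j)$. The left side of (6) is therefore at most
$$2n+\sum_T\max_{\sigma\in\Sigma_T^\nu}\operatorname{conf}(\sigma,\beta_j).$$
If every maximum is at most $8Ls$, this is at most $2n+32Lns\le33\Lambda/L$.

Suppose that (6) fails for all chosen witnesses. Then every unrefuted node of depth less than $L$ has an unrefuted child whose last pattern has more than $8Ls$ conflicts with the signature of the parent's witness. Follow such children from the root to depth $L$, and let $j_t$ be the witness index at depth $t$. The resulting sequence satisfies (4), contradicting Proposition 1. ∎

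### B. Approximation Scheme for One Layer

**Theorem 1 (Matching every partition).** *There is a randomized algorithm that, given a one-layer network, $\mathcal X$, $c$, $p$, and $\delta$, always returns a number $U\ge f^*$. With probability at least $3/4$,*
$$U\le\hat f^*(\mathcal P)+\delta D(\mathcal P)\qquad\text{for every $p$-part partition }\mathcal P.\tag{7}$$
*Its running time is $(np)^{O(\delta^{-4})}$ times a polynomial in the input length.*

*Proof.* If $\mathcal I=\emptyset$, return $\hat f^*(\mathcal X)=f^*$. Otherwise, set $L=\lceil68/\delta\rceil$. For each $g\in\{0,\dots,\lceil\log_2(np)\rceil\}$, put $\Delta=2^{-g}D_0$ and perform the following steps.

1. Set $a_i=\Lambda c_i/\Delta$ for $i\in\mathcal I$ and $a_i=0$ otherwise. Draw the blocks.
2. Let $\Sigma_T$ consist of the patterns whose cells meet $\mathcal Y$. Build this list one threshold at a time, keeping the partial patterns that pass an LP feasibility check. Abandon this value of $g$ if a list ever has more than $p2^{L^2s}$ members.
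3. For each $\tau=\hat f^*(\mathcal X)-m\Delta/L$ with $m\in\{0,\dots,2^gL\}$, run the procedure on $S=\{z:c^\top z\ge\tau\}$. As the test, decide whether $R_\nu\cap\mathcal Y=\emptyset$ exactly by linear programming.

Return the least $\tau$ for which a root was refuted, or $\hat f^*(\mathcal X)$ if there is none. The lists are complete, so $U\ge f^*$ by Proposition 2.

There are at most $2np\Lambda+n$ thresholds. The number of nodes is at most
$$(L+1)\big(4np2^{L^2s}\big)^L=(np)^{O(L^4)}.$$
Each system has size polynomial in these quantities and the input length. This proves the time bound.

To prove (7), fix $\mathcal P$. Some $i\in\mathcal I$ has $c_ir_i\ge D_0/n$. By convexity of $\mathcal X$, the intervals $B_i^j$ cover $[l_i,u_i]$, so one of them has length at least $r_i/p$. Thus $D_0/(np)\le D(\mathcal P)\le D_0$, and some $g$ satisfies
$$D(\mathcal P)\le\Delta\le2D(\mathcal P).$$
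For this $g$, the boxes of $\mathcal P$ are admissible. Assume that the blocks are balanced, which holds with probability at least $3/4$.

Every pattern whose cell meets $\mathcal Y$ has no conflict with some $\beta_j$. It is then determined by $j$ and by its values on $F_j\cap T$. By (3),
$$|F_j\cap T|\le\frac{\Lambda+n}{2n}+s\le L^2s.$$
Every feasible partial pattern extends to a feasible full pattern, so the partial lists are no longer than the final ones. Hence $g$ is not abandoned.

Suppose that the root is not refuted for some $\tau$. The system of each unrefuted node has a solution with $y=Wx+b$ and $x\in\mathcal X$. Choose $j$ with $x\in\mathcal X^{(j)}$. Then $y$ lies in $B^j$ and in every cell of the node, so we have a witness with no conflicts.

Take the witness given by Proposition 3, and let $z'=\min\{z,\phi^{B^j}(y)\}$. Then $(y,z')\in\mathcal N(B^j)$, so $c^\top z'\le\hat f^*(\mathcal P)$. For $i\notin\mathcal I$, either $c_i\le0$ or $z_i=z_i'=\operatorname{ReLU}(y_i)$. Therefore (6) gives
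$$\tau\le c^\top z\le c^\top z'+\sum_{i\in\mathcal I}c_i(z_i-z_i')\le\hat f^*(\mathcal P)+\frac{33\Delta}{L}.$$

The lowest value of $\tau$ is $\hat f^*(\mathcal X)-D_0\le f^*$, and its root is not refuted. The output exceeds the largest unrefuted $\tau$ by at most $\Delta/L$. Consequently,
$$U\le\hat f^*(\mathcal P)+\frac{34\Delta}{L}\le\hat f^*(\mathcal P)+\delta D(\mathcal P).$$

Finally, let $v$ be the infimum over $\mathcal P$ of the right side. We have shown that $\Pr[U\le v+\epsilon]\ge3/4$ for every $\epsilon>0$. Letting $\epsilon\downarrow0$ proves (7) for all partitions at once. ∎

Randomness affects only the tightness of the bound. Taking the least output of $m$ runs lowers the failure probability to $4^{-m}$. In particular, if any partition of polynomial size certifies $f^*\le0$ with a margin that is a fixed fraction of its width, then a certificate can be found in polynomial time. The required margin shrinks as that partition becomes finer.

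### C. Multi-Layer Networks

For deeper networks, we allow the competing certificate to partition again at each layer.

**Definition 4 (Layerwise partition).** A *layerwise $p$-part partition* $\mathcal P$ is built from $\hat{\mathcal Z}^{[0]}=\mathcal X$ as follows. For $k=1,\dots,K$, write
$$\hat{\mathcal Y}^{[k]}=W^{[k-1]}\hat{\mathcal Z}^{[k-1]}+b^{[k-1]}$$
as a union of at most $p$ nonempty sets $\hat{\mathcal Y}^{[k]}_j$ with bounding boxes $B^{k,j}$, and set
$$\hat{\mathcal Z}^{[k]}=\bigcup_j\{z:(y,z)\in\mathcal N(B^{k,j})\text{ for some }y\in\hat{\mathcal Y}^{[k]}_j\}.$$
The resulting bound is $\hat f^*(\mathcal P)=\sup\{c^\top z:z\in\hat{\mathcal Z}^{[K]}\}$.

This includes every input partition whose preactivation bounds are obtained, layer by layer, by optimizing over the relaxation of the preceding layers on each part.

Let $[l^{[1]},u^{[1]}]$ be the bounding box of the first-layer preactivations. Recursively, put
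$$r^{[k]}=u^{[k]}-l^{[k]},\qquad H^{[k]}=\big[\operatorname{ReLU}(l^{[k]}),\ \operatorname{ReLU}(l^{[k]})+r^{[k]}\big],$$
and let $[l^{[k+1]},u^{[k+1]}]$ be the bounding box of $W^{[k]}H^{[k]}+b^{[k]}$. Then $r^{[k+1]}=|W^{[k]}|r^{[k]}$. By induction, $\hat{\mathcal Y}^{[k]}\subseteq[l^{[k]},u^{[k]}]$ and $\hat{\mathcal Z}^{[k]}\subseteq H^{[k]}$. We measure accuracy against
$$\Pi=|c|^\top r^{[K]}=|c|^\top|W^{[K-1]}|\cdots|W^{[1]}|\,r^{[1]}.$$
For an $\ell_\infty$ ball of radius $\epsilon$, this is $2\epsilon$ times the $\ell_1$ path norm of the weights.

Neurons with $r_i^{[k]}=0$ are constant and can be absorbed into the biases, so assume that $r^{[k]}>0$. Within a layer, we drop the index $k$. A *weighting* is a vector $\pi\ge0$ with $\sum_i\pi_i\le1$, and we write $\|v\|_\pi=\sum_i\pi_i|v_i|/r_i$.

**Definition 5 (Approximate test).** An *$\epsilon$-test for the activations* of a layer is a randomized algorithm that receives a polyhedron $S$ and a weighting $\pi$, and has two properties:

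- It never reports "empty" if $S$ contains a true activation vector.
- It reports "empty" with probability at least $1/2$ if, for some layerwise $p$-part partition, $\|z-z'\|_\pi>\epsilon$ for all $z\in S$ and $z'\in\hat{\mathcal Z}$.

An *$\epsilon$-test for the preactivations* is defined in the same way, using true preactivations and $\hat{\mathcal Y}$.

**Lemma 3 (Passing through a layer).**

(a) *An $\epsilon$-test for the activations of layer $k$ gives an $\epsilon$-test for the preactivations of layer $k+1$, using one call.*

(b) *For $L\ge20$, a $1/(2L^5)$-test for the preactivations of a layer with $n$ neurons gives a $34/L$-test for its activations, using $(np)^{O(L^4)}$ calls.*

*Proof.* (a) Given $R$ and $\pi'$, call the test on $S=\{z:W^{[k]}z+b^{[k]}\in R\}$ with
$$\pi_i=r_i^{[k]}\sum_m\pi'_m\,|W^{[k]}_{mi}|/r_m^{[k+1]}.$$
Then $\sum_i\pi_i=\sum_m\pi_m'\le1$ and $\|W^{[k]}v\|_{\pi'}\le\|v\|_\pi$ for all $v$. Both properties follow.

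(b) Given $S$ and $\pi$, set $a_i=\Lambda\pi_i/r_i$. Since $a^\top r\le\Lambda$, the boxes of any partition are admissible. Draw the blocks, and stop without a report if one has more than $L^2s$ thresholds. By (3) with $A=\Omega$, this does not happen when the blocks are balanced.

Run the procedure with $\Sigma_T=\{0,1\}^T$. For a node $\nu$ with blocks $T_1,\dots,T_d$, let $m_i$ count the thresholds of neuron $i$ in these blocks, with multiplicity. Test $R_\nu$ with
$$\pi_i^\nu=\frac{\pi_i}{2}+\frac{m_i}{2L^3s}.$$
This is a weighting because $\sum_im_i\le L^3s$. With $N$ the number of nodes, repeat each test $\lceil\log_2(4N)\rceil$ times independently, and refute the node if any run reports "empty." Report "empty" for $S$ if the root is refuted. Proposition 2 gives the first property.

For the second, fix a partition. By Lemma 2 and a union bound over the nodes, the following holds with probability at least $1/2$: the blocks are balanced, and every unrefuted node has points $y\in R_\nu$ and $y'\in\hat{\mathcal Y}_j$, for some $j$, with $\|y-y'\|_{\pi^\nu}\le1/(2L^5)$. On this event,
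$$\|y-y'\|_\pi\le L^{-5},\qquad\sum_{(i,\theta)\in T_t}\frac{|y_i-y_i'|}{r_i}\le\frac{s}{L^2}\quad\text{for all }t\le d.\tag{8}$$

If $\sigma_t$ conflicts with $\beta_j$ at $(i,\theta)$, then $\theta$ lies outside $a_iB_i^j$ and between $a_iy_i$ and $a_iy_i'$. Since $y_i'\in B_i^j$, either $(i,\theta)\in M_j$ or $|y_i-y_i'|>r_i/L^2$. By (8), the second case occurs for at most $s$ thresholds of $T_t$. Also $|M_j|\le2\Lambda/L^2+2n\le4ns$, so (3) limits the first case to $3s$ thresholds. Thus $j$, together with a solution $(y,z,\lambda)$ extending $y$, is a witness.

If the root is not refuted, take the witness given by Proposition 3 and its point $y'$. Let $z_i'$ be the point of $[\operatorname{ReLU}(y_i'),\phi_i^{B^j}(y_i')]$ nearest to $z_i$. Then $z'\in\hat{\mathcal Z}$. Since $z\ge\operatorname{ReLU}(y)$, and both ReLU and the chord are $1$-Lipschitz,
$$|z_i-z_i'|\le\operatorname{ReLU}\big(z_i-\phi_i^{B^j}(y_i)\big)+|y_i-y_i'|.$$
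By (6) and (8), $\|z-z'\|_\pi\le33/L+L^{-5}\le34/L$. As $z\in S$, this proves the second property. ∎

**Theorem 2 (Every fixed depth).** *Fix $K$ and $\delta$. There is a randomized algorithm, running in time polynomial in $p$ and the input length, that always returns $U\ge f^*$. With probability at least $3/4$,*
$$U\le\hat f^*(\mathcal P)+\delta\Pi\qquad\text{for every layerwise $p$-part partition }\mathcal P.$$

*Proof.* If $\Pi=0$, the objective is constant. Otherwise, let $L_K=\lceil35/\delta\rceil$ and $L_{k-1}=68L_k^5$, so that $34/L_{k-1}=1/(2L_k^5)$. Linear programming gives an exact test for the first-layer preactivations. Applying the two parts of Lemma 3 alternately gives a $34/L_K$-test for the activations of layer $K$. Each of the $K$ levels makes polynomially many calls and appends a system of polynomial size, so this test runs in polynomial time.

The values of $c^\top z$ on $H^{[K]}$ form an interval of length $\Pi$. Divide it equally at points $\tau_0<\dots<\tau_{L_K}$, including its endpoints. Test each set $\{z:c^\top z\ge\tau_m\}$ with $\pi_i=|c_i|r_i^{[K]}/\Pi$, repeating $\lceil\log_2(4L_K+4)\rceil$ times. Return the least $\tau_m$ that receives a report of "empty," or $\tau_{L_K}$ if there is none. This bound is valid, and $\tau_0$ never receives such a report.

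Since $|c^\top(z-z')|\le\Pi\|z-z'\|_\pi$, with probability at least $3/4$ every $\tau_m$ exceeding $\inf_{\mathcal P}\hat f^*(\mathcal P)+34\Pi/L_K$ receives a report. In that case, $U\le\inf_{\mathcal P}\hat f^*(\mathcal P)+35\Pi/L_K$. ∎

Theorem 2 is weaker than Theorem 1 in two respects. Its accuracy is relative to the global scale $\Pi$, and the degree of its running time is doubly exponential in $K$.

### D. Explicit Partitioning Scheme

We return to one layer. Theorem 1 produces a certificate, but that certificate is not itself a partition. With quasi-polynomial effort, we can produce a partition and replace $D(\mathcal P)$ by the smaller quantity $G(\mathcal P)$, up to a grid error.

**Theorem 3 (Near-optimal partition).** *For every integer $q\ge2$, a deterministic algorithm solves $(nq)^{O(\delta^{-1}\log p)}$ linear programs and returns a partition $\mathcal Q$ with at most that many parts. The parts are disjoint and arise from recursive cuts along hyperplanes $(Wx+b)_i=\text{constant}$. For every $p$-part partition $\mathcal P$,*
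$$\hat f^*(\mathcal Q)\le\hat f^*(\mathcal P)+\delta G(\mathcal P)+3D_0/q.$$

*Proof.* Assume that $\mathcal I\ne\emptyset$, and divide $[l_i,u_i]$ into $q$ equal steps for each $i\in\mathcal I$. A *grid box* has sides made of consecutive steps for $i\in\mathcal I$, and sides $[l_i,u_i]$ otherwise. A *slab* of a grid box keeps only the top or the bottom step of one side that has at least two steps.

Fix a target $\tau$. Call a grid box $B$ *settled* if $V_B\le\tau$ on $\mathcal Y\cap B$, which one LP decides. Define $\mathrm{Shave}_\rho(B)$ as follows:

1. If $B$ is settled, succeed.
2. If $\rho>0$ and $\mathrm{Shave}_{\rho-1}$ succeeds on some slab of $B$, remove that slab from $B$ and return to step 1 with the remaining grid box.
3. Otherwise, fail.

There are at most $nq$ rounds, each with at most $2n$ recursive calls, so $(nq)^{O(\rho)}$ LPs are solved for $\rho\ge1$. Success divides $B$ into settled boxes by recursive cuts. Assigning each cutting hyperplane to one side and tightening the bounds can only lower their LP values.

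Let $\rho=\lfloor4\delta^{-1}\ln p\rfloor+1$. We claim that $\mathrm{Shave}_\rho([l,u])$ succeeds whenever
$$\tau\ge\hat f^*(\mathcal P)+\delta G(\mathcal P)+2D_0/q.\tag{9}$$

Enlarge each $B^j$ to a grid box $\tilde B^j$. For $i\in\mathcal I$, do this by moving each endpoint to the next grid point strictly beyond it, if one exists. By Lemma 1(b), $V_{\tilde B^j}\le\hat f^*(\mathcal P)+D_0/q$ on the preactivations of part $j$, and
$$G(\tilde B^j)\le\Gamma:=G(\mathcal P)+D_0/q.$$

Let $J(B)$ be the set of $j$ for which part $j$ has a preactivation $y\in B$ with $V_B(y)>\tau$. This set can only shrink when $B$ shrinks, and it is empty exactly when $B$ is settled. Say that $j$ *cuts* $i\in\mathcal I$ if $B_i\not\subseteq\tilde B_i^j$. For $j\in J(B)$ and a corresponding $y$, equations (1) and (9) and Lemma 1 give
$$\sum_{i\text{ cut by }j}c_ih_i(B)\ \ge\ V_B(y)-V_{\tilde B^j}(y)\ >\ \delta\Gamma\ \ge\ \delta\sum_{i\in\mathcal I\text{ not cut by }j}c_ih_i(B).$$
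Hence the coordinates cut by $j$ carry more than a $\delta/2$ fraction of $G(B)$.

If $J(B)\ne\emptyset$, averaging gives a coordinate $i$ that is cut by more than a $\delta/2$ fraction of $J(B)$. At least half of these cuts occur at the same end, say $u_i^{\tilde B^j}<u_i^B$. Since the rounding was strict, the corresponding parts lie strictly below the top step of $B_i$. They meet $B$, so $B_i$ has at least two steps. The top slab $B'$ misses these parts, and therefore
$$|J(B')|\le(1-\delta/4)|J(B)|.$$

It follows by induction on $\rho$ that $\mathrm{Shave}_\rho(B)$ succeeds whenever $(1-\delta/4)^\rho|J(B)|<1$. Indeed, a successful slab exists as long as $B$ is not settled, and the inequality persists whichever slab is removed. Since $(1-\delta/4)^\rho p<1$ for our choice of $\rho$, the claim holds.

Run the procedure for $\tau=\hat f^*(\mathcal X)-mD_0/q$ with $m=0,\dots,q$, and keep the least successful target. The highest target always succeeds, and the lowest is at most $f^*$. The target kept therefore exceeds the right side of (9) by at most $D_0/q$. ∎

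By (2), the partition $\mathcal Q$ satisfies
$$\hat f^*(\mathcal Q)-f^*\le(1+\delta)\inf_{\mathcal P}G(\mathcal P)+3D_0/q.$$
It thus nearly attains the best error guarantee that the criterion of [5] can give for any $p$-part partition. For $q$ polynomial in $n$, it has $n^{O(\delta^{-1}\log p)}$ parts.

## VI. Limiting Examples

Theorem 3 supports the proposal in [5] to cut along the rows of $W$. The first example shows that the offsets of these cuts must be allowed to vary.

**Proposition 4 (Splitting at zero).** *For every $m\ge1$, there is a one-layer network with $2m$ neurons and a two-part partition with $\hat f^*(\mathcal P)=2/3$ and $D(\mathcal P)=3$, for which the following holds. Every partition obtained by recursively splitting neurons at zero needs at least $2^{m/6}$ parts to give a bound of at most $5/6$.*

*Proof.* Let $\mathcal X=[-1,1]^{m+1}$. For each $i=1,\dots,m$, take two neurons with preactivation $x_0+x_i$ and output weights $1/m$ and $-1/m$. Then $c^\top f\equiv0$. Splitting at $x_0=0$ gives the intervals $[-2,1]$ on one part and $[-1,2]$ on the other. These have height $2/3$ and length $3$, which gives the stated values.

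Now consider a part defined by prescribing the sign of $x_0+x_i$ for $k$ indices. Its closure contains every point of $\mathcal X$ with $x_i=-x_0$ for those indices. Each of the other preactivations therefore has bounds $[-2,2]$ and height $1$. Evaluating (1) near the origin shows that the bound on this part is at least $1-k/m$. Hence every part needs $k\ge m/6$. Such a part occupies a $2^{-k}$ fraction of the slice $x_0=0$, so there are at least $2^{m/6}$ parts. ∎

The second example shows that the accuracy must enter the exponent of the running time. The randomized exponential time hypothesis asserts that 3-SAT on $m$ variables has no bounded-error algorithm running in time $2^{o(m)}$.

**Proposition 5 (Dependence on the accuracy).** *The guarantee of Theorem 1 cannot be achieved in time polynomial in $p$, $1/\delta$, and the input length, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized exponential time hypothesis, the exponent $O(\delta^{-4})$ cannot be replaced by $o(\delta^{-1}/\log\delta^{-1})$.*

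*Proof.* Take a 3-CNF formula on $m$ variables, with three distinct variables in each clause. On $\mathcal X=[-1,1]^m$, represent each literal by $\ell(x)=\pm x_i$, and define
$$c^\top f(x)=\sum_{i=1}^m\big(\operatorname{ReLU}(x_i)+\operatorname{ReLU}(-x_i)\big)-\sum_{\text{clauses }C}\operatorname{ReLU}\Big(-2-\sum_{\ell\in C}\ell(x)\Big).$$
If the formula is satisfiable, then $f^*=m$.

Otherwise, every $x$ has a clause whose three literals are all nonpositive. Partition $\mathcal X$ according to the first such clause. On the part for $C$, the six neurons associated with its variables are exact. Each other pair in the first sum contributes at most $1$ to the relaxation. With $\xi=-\sum_{\ell\in C}\ell(x)$, the relaxed objective is at most
$$m-3+\xi-\operatorname{ReLU}(\xi-2)\le m-1.$$
Moreover, $D(\mathcal P)\le4m$, and $n$ and $p$ are $O(m^3)$. With $\delta=1/(5m)$, checking whether $U<m$ therefore decides satisfiability with bounded error. The two proposed running times would be $m^{O(1)}$ and $2^{o(m)}$, respectively. ∎

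*Remark 1.* The benchmark $\hat f^*(\mathcal P)$ in Theorem 1 cannot be replaced by $f^*$. For a graph with edge set $E$, the function $\sum_{ij\in E}|x_i-x_j|$ on $[-1,1]^m$ is a one-layer network with $D_0=8|E|$. Its maximum is twice the maximum cut, which is NP-hard to approximate within a small constant multiple of $|E|$ [21]. The same example explains why Definition 4 uses propagated bounds. If this function feeds a second-layer neuron, then the true preactivation bound of that neuron already equals $f^*$, without any partitioning.

## VII. Conclusions

We have shown that the bound of the best $p$-part partition can be matched to any fixed accuracy in time polynomial in $p$ and the network size, at every fixed depth and in any input dimension. The algorithm does not find the partition. It runs a search of constant depth on random blocks of thresholds, and the existence of the partition forces that search to succeed. For one layer, an explicit near-optimal partition can be found in quasi-polynomial time using cuts normal to the rows of the weight matrix. It remains open whether polynomial time is possible with $G(\mathcal P)$ in place of $D(\mathcal P)$, and whether the dependence on depth can be reduced.
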